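# Exact Minimax Optimality of Spike-Timing Dependent Plasticity in a Neuron with Exponential Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuron that cancels a changing sensory input by spike-timing dependent plasticity (STDP) must learn slowly to be accurate and quickly to keep up. We solve this conflict exactly for a neuron with exponential gain, unbounded weights, and arbitrary bounded presynaptic input. The weights that would cancel the input are assumed to drift as a martingale with mean square speed at most $\sigma^2$. Error is measured by the symmetrized relative entropy between the actual and resting spike rates. Among all causal mechanisms that observe the spikes, local or not, the least worst-case long-run error is $\sigma\sqrt{p\bar\kappa}$, where $p$ is the resting rate and $\bar\kappa$ is the mean square input. It is attained by an anti-Hebbian rule whose window is a copy of the postsynaptic potential, with learning rate $\sigma/\sqrt{p\bar\kappa}$ and a fixed offset. On a finite horizon with a terminal weight penalty, this rule is the only optimal mechanism. For periodic, linearly independent inputs, no other periodized window attains the long-run optimum. In a least favorable environment the rule is the exact Bayesian filter, and its weight errors are independent Gaussians at any learning rate. For smooth sigmoid gains the same value is asymptotically exact as $\sigma\to0$.

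## I. INTRODUCTION

Synapses that learn from spikes learn from a noisy signal. In STDP, each pair of presynaptic and postsynaptic spikes moves a weight by an amount that depends on the interval between them. Because the postsynaptic spikes are random, the weights never come to rest, and their fluctuations limit what the circuit can do.

The electrosensory lateral line lobe (ELL) of mormyrid fish gives this limit a concrete meaning. Cells in ELL learn a negative image of the input caused by the fish's own electric discharge, so that external objects stand out. The measured rule combines nonassociative potentiation with a depression window that resembles the postsynaptic potential (PSP) [1,2]. Stability of the negative image constrains this window only loosely. For alpha functions, it may be between about one sixth and about six times as wide as the PSP [3].

Williams, Leen and Roberts [4] treated the weights as a random walk and computed their equilibrium moments within the linear range of the gain. The variance is proportional to the learning rate, so detectability calls for slow learning while adaptability calls for fast learning. They proposed that the fish uses the slowest rate that keeps up with its discharge, and left the analysis of this compromise open. They also found that densely spaced weights are uncorrelated when the window is proportional to the PSP. We call such a window *matched*.

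Here we solve the compromise, and find that these two observations belong together. We let the ideal weights drift as an arbitrary martingale of bounded mean square speed. We compare STDP with every causal mechanism that sees the same spikes, including those with unlimited memory and those that perturb the cell to gain information. For exponential gain and a relative entropy measure of error, the matched rule has the smallest possible worst-case error. This holds for any number of synapses, any bounded input and any drift speed. In a least favorable environment, its weight errors are exactly independent.

The tradeoff between noise and lag is classical in adaptive filtering [5,6]. The least mean squares algorithm has an exact worst-case optimality property for linear observations [7], and tracking from quantized observations has been analyzed for slow drift [8]. For spiking neurons, PSP-shaped updates arise as likelihood gradients [9,10], which does not show that they are the best use of the spikes. Bayesian accounts of plasticity [11,12] use approximate filters, which can outperform a gradient rule in a known environment. Exact solutions for point-process control are known for Gaussian tuning curves whose total rate is independent of the state [13,14]. In our problem the mechanism changes the rate, and hence the information it receives. We know of no earlier exact solution of this problem.

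The proofs borrow two ideas about time reversal. One is Burke's theorem for queues [15], which Gorantla and Coleman connected with optimal causal coding [16]. The other is the fluctuation theorem for systems under feedback [17,18].

Section II collects the facts about point processes that we need, and Section III defines the model. Section IV derives an exact balance law for the matched rule. Section V constructs and solves a special environment, and Section VI uses it to prove optimality among all mechanisms. Section VII shows that the optimal window is unique in the long run. Section VIII treats sigmoid gains, and Section IX treats the alpha function examples.

## II. POINT PROCESSES, LIKELIHOODS, AND RELATIVE ENTROPY

Angle brackets denote expectation. A quantity at time $t$ is *predictable* if it is determined by the history strictly before $t$. If a point process $S$ has predictable intensity $r_t$, then

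$$
\Big\langle\sum_{s\in S}H_s\Big\rangle=\Big\langle\int H_t\,r_t\,dt\Big\rangle \tag{1}
$$

for predictable $H\ge0$. The same holds for signed $H$ when either side is finite for $|H|$.

Fix $p>0$, and let $\Pi$ be the law of a Poisson process of rate $p$ on a bounded interval. Suppose $r_t$ is a measurable function of $t$ and the earlier points, bounded in $t$ for each finite configuration. The process can be built point by point until a possible explosion. On finite configurations its law has density

$$
\prod_{s\in S}\frac{r_s}{p}\;\exp\Big[-\int(r_t-p)\,dt\Big] \tag{2}
$$

with respect to $\Pi$. In particular, (2) has integral at most one. Since $\Pi$ is invariant under reflection, this is also true if $r_t$ depends only on the points strictly *after* $t$. See [19] for these facts.

Finally, let $P$ be a probability density and $Q$ a positive density of mass at most one. Under $P$, the variable $\Sigma=\log(P/Q)$ satisfies $\langle e^{-\Sigma}\rangle\le1$. Its negative part is therefore integrable, and

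$$
\langle\Sigma\rangle\ge\langle h(\Sigma)\rangle\ge0,\qquad h(x)=x+e^{-x}-1. \tag{3}
$$

Since $h$ vanishes only at zero, $\langle\Sigma\rangle=0$ forces $\Sigma=0$ almost surely.

## III. FRAMEWORK

As in [4], one postsynaptic cell receives a sensory input and $N$ plastic inputs. A spike in presynaptic cell $i$ evokes the PSP $\mathcal E_i$. Let $E_i(t)$ be the sum of these PSPs over the spikes of that cell. We assume only that the vector $E(t)\in\mathbb R^N$ is a given bounded measurable function. Write

$$
\kappa(t)=|E(t)|^2,\qquad K(t)=\int_0^t\kappa(s)\,ds,\qquad \bar\kappa=\lim_{t\to\infty}\frac{K(t)}{t}. \tag{4}
$$

In long-run statements we assume that this limit exists and is positive.

The sensory input is $-\theta_{t-}\cdot E(t)$, so that $\theta_t$ is the weight vector of a perfect negative image. An *environment* is a square integrable martingale $\theta$, right continuous with left limits and independent of the cell's spiking noise. Thus changes in the input cannot be anticipated. We denote by $\mathcal D_\sigma$ the class of environments with

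$$
\limsup_{t\to\infty}\frac{\langle|\theta_t|^2\rangle}{t}\le\sigma^2 .
$$

The drift may be continuous or abrupt, and arbitrarily correlated across synapses.

A *mechanism* adds a potential $V_t$, which may be any measurable function of $t$ and the postsynaptic spikes before $t$. We require only that $V$ be locally bounded in $t$ for each finite spike history. The mechanism knows the whole function $E$, and need not be expressible through weights. Like the plasticity in ELL, it learns about the sensory input through the spikes. The total potential, measured from rest, is

$$
U_t=V_t-\theta_{t-}\cdot E(t). \tag{5}
$$

The postsynaptic spike train $S$ has intensity $f(U_t)$. The gain $f:\mathbb R\to[0,\infty)$ is nondecreasing, and $f(0)=p>0$ is the resting rate. The *exponential gain* is $f(u)=pe^u$, the usual escape noise model [20], with potential measured in units of the noise. As in [4], weights are unbounded. Unlike [4], we do not assume slow learning, synchronous updating, or at most one spike per period.

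We measure the error by

$$
\ell(u)=u\,[f(u)-p],\qquad J(\tau)=\Big\langle\int_0^\tau\ell(U_t)\,dt\Big\rangle,\qquad R=\limsup_{\tau\to\infty}\frac{J(\tau)}{\tau}. \tag{6}
$$

The function $\ell$ is nonnegative. For smooth gain and small $u$ it is approximately $f'(0)u^2$, so it reduces to the mean square potential considered in [4]. For exponential gain it equals $(f-p)\log(f/p)$, the symmetrized relative entropy per unit time between Poisson firing at rates $f$ and $p$. It thus measures how strongly the uncancelled discharge mimics an object.

Considering $u\le1$ and $u\ge1$ separately gives

$$
f(u)\le f(1)+\ell(u). \tag{7}
$$

By (1), finite expected error implies a finite expected number of spikes. Explosion with positive probability therefore means $J=\infty$.

The quantity we seek is

$$
R^*(\sigma)=\inf_{V}\ \sup_{\theta\in\mathcal D_\sigma}R .
$$

## IV. WEIGHT DYNAMICS

The *matched rule* with learning rate $\lambda>0$ is the mechanism

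$$
w_t=\lambda p\int_0^tE(s)\,ds-\lambda\sum_{s\in S,\ s\le t}E(s),\qquad
V_t=w_{t-}\cdot E(t)-\frac{\lambda}{2}\kappa(t). \tag{8}
$$

In the notation of [4], its associative window is $\mathcal L_i=-\lambda\mathcal E_i$. Its nonassociative change per presynaptic spike is $\alpha_i=\lambda p\int\mathcal E_i$, delivered over the course of the PSP. The offset $-\lambda\kappa/2$ is not plastic. If $\kappa$ is a linear combination of the $E_i$, the offset is just a change of initial weights.

We now compute the error of this rule for arbitrary gain and environment. Put

$$
z_t=w_t-\theta_t,\qquad G_t=\frac{|z_t|^2-|\theta_t|^2}{2\lambda}=\frac{|w_t|^2-2w_t\cdot\theta_t}{2\lambda}.
$$

A spike changes $G$ by $-z_{t-}\cdot E(t)+\lambda\kappa(t)/2=-U_t$. Nonassociative learning changes it at rate $p\,z\cdot E=p(U+\lambda\kappa/2)$. Almost surely $\theta$ does not jump at a spike, so the product rule gives

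$$
G_t=\frac{\lambda p}{2}K(t)-\sum_{s\in S,\ s\le t}U_s+p\int_0^tU_s\,ds-\frac1\lambda\int_0^tw_{s-}\cdot d\theta_s. \tag{9}
$$

Let $\tau_n$ be the earlier of $\tau$ and the $n$th spike. Up to $\tau_n$, the weights are bounded and $\sup|U|$ is integrable. The last integral in (9) then has mean zero, and (1) applies to the sum. Hence

$$
\Big\langle\int_0^{\tau_n}\ell(U_t)\,dt\Big\rangle+\frac{\langle|z_{\tau_n}|^2\rangle}{2\lambda}
=\frac{\langle|\theta_{\tau_n}|^2\rangle}{2\lambda}+\frac{\lambda p}{2}\langle K(\tau_n)\rangle. \tag{10}
$$

The right side is at most its value at $\tau$. By (7), there is no explosion. Applying (10) with any horizon $t\le\tau$, Fatou's lemma shows that $\langle|z_t|^2\rangle$ is bounded on $[0,\tau]$. Thus $\langle\int_0^\tau|U_t|\,dt\rangle<\infty$.

To pass to the limit with equality, let $m_n=\langle\sup_{t\le\tau_n}|w_t|^2\rangle$. A spike raises $G$ only when $U<0$, where the intensity is at most $p$. The total of these increases therefore has finite mean. By the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities, the supremum of the stochastic integral in (9) has mean at most $C\sqrt{m_n}$.

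Since $|w|^2\le4\lambda G+4|\theta|^2$, Doob's inequality now gives $m_n\le C+C\sqrt{m_n}$. So $m_n$ is bounded, and we may let $n\to\infty$ in (10) by monotone and dominated convergence. We have proved:

**Theorem 1.** *For every gain, environment, learning rate and horizon, the matched rule satisfies*

$$
J(\tau)+\frac{\langle|w_\tau-\theta_\tau|^2\rangle}{2\lambda}=\frac{\lambda p}{2}K(\tau)+\frac{\langle|\theta_\tau|^2\rangle}{2\lambda}. \tag{11}
$$

*In particular, for every environment in $\mathcal D_\sigma$,*

$$
R\le\frac{\lambda p\bar\kappa}{2}+\frac{\sigma^2}{2\lambda}. \tag{12}
$$

The first term in (12) is the cost of weight fluctuations. It is the nonlinear counterpart of the variance computed in [4]. The second is the cost of lagging behind the environment. Their sum is smallest at

$$
\lambda_*=\frac{\sigma}{\sqrt{p\bar\kappa}}, \tag{13}
$$

where it equals $\sigma\sqrt{p\bar\kappa}$. It remains to ask whether another mechanism can do better.

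## V. SHOT-NOISE ENVIRONMENT

In Sections V–VII the gain is exponential. Let $\gamma_\lambda$ be the density of $N$ independent centered Gaussians of variance $\lambda$. Draw $\theta_0$ from $\gamma_\lambda$, let $A$ be an independent Poisson process of rate $p$, and put

$$
\theta_t=\theta_0+\lambda p\int_0^tE(s)\,ds-\lambda\sum_{s\in A,\ s\le t}E(s). \tag{14}
$$

This environment imitates the learning rule, with a hidden spike train in place of the real one. It is a martingale with

$$
\langle|\theta_t|^2\rangle=\lambda N+\lambda^2pK(t),
$$

so for $\lambda=\lambda_*$ it belongs to $\mathcal D_\sigma$.

### A. Time Reversal

Consider any mechanism with $J(t_1)<\infty$, and an interval $(t_0,t_1]$. Condition on the spikes up to $t_0$, and let $\rho$ be the conditional density of $\theta_{t_0}$. Write $A$ and $S$ for the points within the interval. By (2), the law of $(\theta_{t_0},A,S)$ has density

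$$
P=\rho(\theta_{t_0})\,\exp\Big[\sum_{s\in S}U_s\Big]\,Z,\qquad
Z=\exp\Big[-p\int_{t_0}^{t_1}(e^{U_t}-1)\,dt\Big], \tag{15}
$$

with respect to $d\theta_{t_0}\,\Pi(dA)\,\Pi(dS)$. For fixed $A$, the map $\theta_{t_0}\mapsto\theta_{t_1}$ is a translation, so either endpoint may serve as the coordinate. In particular, starting from $\rho=\gamma_\lambda$ at time zero, Eq. (15) shows that all later conditional densities exist and are positive.

For each $S$, choose any positive probability density $q(\,\cdot\mid S)$ on $\mathbb R^N$, measurably in $S$. Define

$$
Q=q(\theta_{t_1}\mid S)\,\exp\Big[\sum_{t\in A}\big(U_t+\lambda\kappa(t)\big)\Big]\,Z. \tag{16}
$$

We claim that $Q$ has mass at most one. Hold $S$ and $\theta_{t_1}$ fixed. Then $V$ is a fixed function of time, however complicated the mechanism may be. Moreover, $\theta_t$ depends only on the points of $A$ in $(t,t_1]$. The same is therefore true of

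$$
\widetilde U_t=V_t-\theta_t\cdot E(t).
$$

Now $\widetilde U_t=U_t+\lambda\kappa(t)$ for $t\in A$, and $\widetilde U_t=U_t$ otherwise. So the last two factors of (16) form the likelihood (2) of a process running backward in time with intensity $pe^{\widetilde U_t}$. Their integral over $A$ is at most one. Integrating over $\theta_{t_1}$ and then over $S$ proves the claim.

The factor $Z$ cancels from the ratio $P/Q$, leaving

$$
\Sigma=\log\frac PQ=\log\frac{\rho(\theta_{t_0})}{q(\theta_{t_1}\mid S)}+\sum_{s\in S}U_s-\sum_{t\in A}\big(U_t+\lambda\kappa(t)\big). \tag{17}
$$

Under $P$, the intensities of $S$ and $A$ are $pe^U$ and $p$. Since $|u|(1+e^u)\le C[1+\ell(u)]$, Eq. (1) applies to both sums. Whenever the logarithmic term is integrable, we obtain from (3)

$$
0\le\langle\Sigma\rangle=\Big\langle\log\frac{\rho(\theta_{t_0})}{q(\theta_{t_1}\mid S)}\Big\rangle+\Big\langle\int_{t_0}^{t_1}\big[\ell(U_t)-\lambda p\,\kappa(t)\big]\,dt\Big\rangle. \tag{18}
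$$

Up to an endpoint term, the error in excess of $\lambda p\int\kappa$ is thus a relative entropy.

### B. Equilibrium Distribution

Apply this construction to the matched rule with the same $\lambda$, on $(0,\tau]$, taking

$$
\rho=\gamma_\lambda,\qquad q(\theta\mid S)=\gamma_\lambda(\theta-w_\tau).
$$

The continuous parts of (8) and (14) cancel in $z=w-\theta$. Hence $z$ is a random walk that steps by $-\lambda E(t)$ at points of $S$ and by $+\lambda E(t)$ at points of $A$. These steps change $|z|^2/2\lambda$ by $-U_t$ and by $U_t+\lambda\kappa(t)$, respectively.

The logarithmic term in (17) is $(|z_\tau|^2-|z_0|^2)/2\lambda$, so it cancels the two sums. Therefore $\Sigma=0$ whenever $A$ and $S$ are disjoint, and $P=Q$ almost everywhere.

Since $P$ has mass one, the backward likelihood must integrate to exactly one for almost every $(\theta_\tau,S)$. The joint law of these two variables is consequently

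$$
\gamma_\lambda(\theta_\tau-w_\tau)\,d\theta_\tau\,\Pi(dS).
$$

**Theorem 2.** *Let the gain be exponential, and run the matched rule in the environment (14) with the same $\lambda$. Then the postsynaptic spikes form a Poisson process of rate $p$. At every time $\tau$, the components of $w_\tau-\theta_\tau$ are independent centered Gaussians of variance $\lambda$, independent of the spikes up to $\tau$.*

The conditional law of $\theta_\tau$ given the spikes is thus Gaussian with mean $w_\tau$, and STDP is the exact Bayesian filter. The absence of correlation found in [4] for a static input becomes full independence in this environment. Neither small steps nor regular spacing of the inputs is needed.

## VI. ARBITRARY MECHANISMS

### A. Finite Horizon

Ask a mechanism to report, at time $\tau$, an estimate $\widehat w(S)$ of the ideal weights. Charge it

$$
\mathcal C=J(\tau)+\frac{\langle|\widehat w-\theta_\tau|^2\rangle}{2\lambda}.
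$$

Suppose that $\mathcal C$ is finite in the environment (14). Taking $\rho=\gamma_\lambda$ and $q(\theta\mid S)=\gamma_\lambda(\theta-\widehat w)$ in (18) gives

$$
\mathcal C=\frac N2+\lambda pK(\tau)+\langle\Sigma\rangle\ \ge\ \frac N2+\lambda pK(\tau). \tag{19}
$$

By Theorem 1, the matched rule with $\widehat w=w_\tau$ pays at most this amount in every environment whose second moment at $\tau$ does not exceed that of (14).

Suppose another mechanism attains equality in (19). Then its $\Sigma$ vanishes almost everywhere, because $P$ is positive. Let $\Delta_t(S)$ be its potential minus that of the matched rule, evaluated on the same spike history. Subtracting the two identities $\Sigma=0$ gives

$$
\frac{|\widehat w-\theta_\tau|^2-|w_\tau-\theta_\tau|^2}{2\lambda}+\sum_{s\in S}\Delta_s-\sum_{t\in A}\Delta_t=0
$$

for almost every $(\theta_\tau,A,S)$. The left side is affine in $\theta_\tau$, with gradient $(w_\tau-\widehat w)/\lambda$. Hence $\widehat w=w_\tau$. Comparing $A=\emptyset$ with $A=\{t\}$ then gives $\Delta_t=0$ for almost every $t$.

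**Theorem 3.** *Let the gain be exponential, and fix $\lambda,\tau>0$. Over environments with $\langle|\theta_\tau|^2\rangle\le\lambda N+\lambda^2pK(\tau)$,*

$$
\inf_{V,\widehat w}\ \sup_\theta\ \mathcal C=\frac N2+\lambda pK(\tau).
$$

*Up to null sets of times and spike trains, the only minimizer is the matched rule (8), with $\widehat w=w_\tau$.*

We assumed nothing about the form of the mechanism. Locality, additivity over spike pairs, the shape of the window and the nonassociative term all follow from optimality.

### B. Long-Run Error

To remove the terminal charge, take $q=\gamma_\Lambda$, where $\Lambda=\lambda+\lambda^2pK(\tau)/N$ is the mean square of $\theta_\tau$ per component. Then (18) becomes

$$
0\le\langle\Sigma\rangle=J(\tau)-\lambda pK(\tau)+\frac N2\log\Big[1+\frac{\lambda pK(\tau)}{N}\Big]. \tag{20}
$$

The last term is $O(\log\tau)$. Every mechanism therefore has $R\ge\lambda p\bar\kappa$ in the environment (14). Setting $\lambda=\lambda_*$ and comparing with (12) gives the main result.

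**Theorem 4.** *Let the gain be exponential. For every $N$, every bounded input with $\bar\kappa>0$, and every $\sigma>0$,*

$$
R^*(\sigma)=\sigma\sqrt{p\bar\kappa}. \tag{21}
$$

*The matched rule and the environment (14), both with $\lambda=\sigma/\sqrt{p\bar\kappa}$, form a saddle point.*

The conflict described in [4] can now be stated for any mechanism. Suppose it guarantees $R\le R_0+R_1\sigma^2$ on $\mathcal D_\sigma$ for every $\sigma$. Here $R_0$ bounds its error in a static world and $R_1$ its sensitivity to drift. Since this bound must be at least (21) for all $\sigma$,

$$
R_0R_1\ge\frac{p\bar\kappa}{4}. \tag{22}
$$

By (12), the matched rule gives equality at every learning rate. Varying $\lambda$ traces out the whole optimal frontier.

### C. Recurrent Networks

Consider finitely many postsynaptic cells, indexed by $j$, each with exponential gain and its own weights. Let $E_j(t)$ now denote the input vector of cell $j$, and allow it to be any bounded predictable function of all the spike trains. A mechanism may also use all the trains. Environments are square integrable martingales with respect to the joint history, with no jumps at spike times.

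Section IV used only these properties of $E$ and $\theta$. In Section V, give each cell an independent hidden train $A_j$. The reversal holds all postsynaptic spikes fixed, so every $E_j$ and $V_j$ is again a fixed function of time, and the argument is unchanged. Hence

$$
\sum_j\Big\langle\int_0^\tau\Big[\ell(U_j)-\frac{\lambda p}{2}|E_j|^2\Big]dt+\frac{|\widehat w_j-\theta_j(\tau)|^2-|\theta_j(\tau)|^2}{2\lambda}\Big\rangle
$$

is zero for the local matched rule in every environment, and nonnegative for every mechanism in the shot-noise environment. For this cost, central control of the network gives no worst-case advantage.

## VII. PAIR-BASED RULES, PERIODIC INPUT

A long-run average ignores transients, so Theorem 3 does not by itself exclude other windows from attaining (21). We now exclude them for a single cell whose input has period $T$, as in ELL.

In a *pair-based rule*, a postsynaptic spike at $s$ has changed the weights by a vector $L(t,s)$ at each later time $t$, and such changes add. We assume that $L$ is bounded and measurable, that $L(t+T,s+T)=L(t,s)$, and that $L(t,s)\to L(s)$ as $t\to\infty$. This allows both temporal orders of pairing, as well as delayed updates. The potential has the form

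$$
V_t=b(t)-\sum_{s\in S,\ s<t}k(t,s),\qquad k(t,s)=-E(t)\cdot L(t,s), \tag{23}
$$

where the locally bounded function $b$ contains all nonassociative terms. Put

$$
d(t,s)=k(t,s)-\lambda E(t)\cdot E(s).
$$

Assume that $R\le\lambda p\bar\kappa$ in the environment (14). We will show that $d=0$ almost everywhere.

### A. Blocks with Small Relative Entropy

Divide time into blocks of length $\tau$, a multiple of $T$. Let $\rho_m$ be the conditional density of $\theta_{m\tau}$ given the spikes up to $m\tau$. Let $\Sigma_m$ be (17) for block $m$, with $\rho=\rho_m$ and $q=\rho_{m+1}$.

The endpoint terms telescope. With $\Lambda$ chosen for the horizon $n\tau$,

$$
\sum_{m<n}\Sigma_m+\log\frac{\rho_n(\theta_{n\tau})}{\gamma_\Lambda(\theta_{n\tau})}
$$

is exactly the variable $\Sigma$ of (20). By (3), each term has integrable negative part and nonnegative mean. Our assumption on $R$ therefore gives

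$$
\sum_{m<n}\langle\Sigma_m\rangle=o(n),\qquad J(n\tau)=O(n).
$$

For some constant $C_0$, at least half of the first $n$ blocks have expected error at most $C_0$. It follows that there are blocks with expected error at most $C_0$ and with $\langle\Sigma_m\rangle$ arbitrarily small.

### B. Four Histories

Take any block with expected error at most $C_0$, and shift it to $(0,\tau]$. Suppose, for contradiction, that $|d|\ge4\eta$ on a set $B\subset\{0<s<t<\tau\}$ of area $\beta>0$, where $0<\eta\le1$. All constants below are independent of the block.

Let $\xi$ be the earlier spike history, and let $\mu$ be the joint law of $\xi$ and the initial value of $\theta$. Write $u_r(\xi,y)$ for the potential at time $r$ when $\theta$ starts at $y$ and neither $A$ nor $S$ has a point in the block.

We first show that $u$ is usually of moderate size. Along an actual history starting at $y$, with $n'$ points in the block, we have $|U_r-u_r|\le Cn'$. The error bound controls $\langle n'\rangle$, $\langle\int|U|\rangle$ and $\langle\int e^U\rangle$. It therefore controls $\langle\int|u|\rangle$, and bounds $\int e^u\le e^{Cn'}\int e^U$ in probability. By Markov's inequality, there is a constant $H$ such that

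$$
\Gamma=\Big\{(\xi,y,s,t):\ (s,t)\in B,\ \ |u_s|\le H,\ \ |u_t|\le H,\ \ \int_0^\tau e^{u_r}dr\le H\Big\}
$$

has measure at least $\beta/2$ under $\mu\otimes ds\,dt$.

For a point of $\Gamma$, put $y'=y+\lambda E(t)$ and consider the following four histories. They all end at the same value of $\theta$. Let $q_\emptyset$ and $q_s$ be the values of $q$ there for $S=\emptyset$ and $S=\{s\}$. The last column follows from (17).

| $j$ | Initial $\theta$ | $A$ | $S$ | $\Sigma^{(j)}$ |
|---|---|---|---|---|
| 1 | $y$ | $\emptyset$ | $\emptyset$ | $\log[\rho(y)/q_\emptyset]$ |
| 2 | $y$ | $\emptyset$ | $\{s\}$ | $\log[\rho(y)/q_s]+u_s$ |
| 3 | $y'$ | $\{t\}$ | $\emptyset$ | $\log[\rho(y')/q_\emptyset]-u_t$ |
| 4 | $y'$ | $\{t\}$ | $\{s\}$ | $\log[\rho(y')/q_s]+u_s-\lambda E(t)\cdot E(s)-u_t+k(t,s)$ |

The unknown densities cancel from the alternating sum:

$$
\Sigma^{(1)}-\Sigma^{(2)}-\Sigma^{(3)}+\Sigma^{(4)}=d(t,s). \tag{24}
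$$

Hence some $|\Sigma^{(j)}|$ is at least $\eta$. Choose the smallest such $j$. For $|x|\ge\eta$ we have $h(x)\ge c\max(1,e^{-x})$ with $c>0$, so

$$
P^{(j)}h(\Sigma^{(j)})\ge c\max\big(P^{(j)},Q^{(j)}\big).
$$

In all four histories $U_r\le u_r+C$, so $Z$ is bounded below by a positive constant. If $j\le2$, Eq. (15) gives $P^{(j)}\ge c\rho(y)$. If $j\ge3$, then $|\Sigma^{(1)}|$ and $|\Sigma^{(2)}|$ are less than one. In that case $q_\emptyset,q_s\ge c\rho(y)$, and Eq. (16) gives $Q^{(j)}\ge c\rho(y)$. Thus, throughout $\Gamma$,

$$
\sum_{j=1}^4P^{(j)}h(\Sigma^{(j)})\ge c\,\rho(y).
$$

Integrate over $\Gamma$ against the law of $\xi$ and $dy\,ds\,dt$. The right side gives at least $c\beta/2$. The measure $\Pi$ assigns weight $e^{-p\tau}$ to the empty set and $pe^{-p\tau}ds$ to single points, so the left side gives at most $C\langle h(\Sigma_m)\rangle$. By (3), $\langle\Sigma_m\rangle$ is bounded away from zero, contrary to Subsection A.

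Since $\tau$ was any multiple of $T$, $d=0$ almost everywhere. Replacing $t$ by $t+nT$ and letting $n\to\infty$ gives $E(t)\cdot[L(s)+\lambda E(s)]=0$ for almost every $(t,s)$.

**Theorem 5.** *Let the gain be exponential, the input periodic, and $\sigma>0$. If a pair-based rule attains $R^*(\sigma)$, then*

$$
k(t,s)=\lambda_*E(t)\cdot E(s)
$$

*for almost every $0<s<t$. If the $E_i$ are linearly independent in $L^2(0,T)$, then $L(s)=-\lambda_*E(s)$ almost everywhere.*

When each presynaptic cell fires once per period, the last statement says that the periodized window is $-\lambda_*$ times the periodized PSP.

## VIII. SIGMOID GAIN

Theorem 1 holds for every gain, but the time reversal used the exponential form. Suppose now that $f$ is positive and continuously differentiable, that $f$ and $f'/f$ are bounded, and that $a=f'(0)>0$. The logistic gain is an example. We obtain a matching lower bound for slow drift by the van Trees method [21,22].

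Put $F(u)=f'(u)^2/f(u)$ and $F_0=a^2/p$, and define

$$
\epsilon=\frac{\sigma}{\sqrt{\bar\kappa}},\qquad \nu=\frac{\epsilon}{\sqrt{F_0}},\qquad c=\nu F_0 .
$$

Take the environment $\theta_t=\theta_0+\epsilon\int_0^tE(s)\,dW_s$, where $W$ is a scalar Brownian motion and $\theta_0$ is independent with density $\gamma_\nu$. It belongs to $\mathcal D_\sigma$. Fix any mechanism.

Given $0<\eta<1$, choose $\delta>0$ so that $\ell(u)\ge(1-\eta)au^2$ for $|u|\le\delta$. Since $\ell$ is nondecreasing as $u$ moves away from zero, the function $\psi(u)=\delta\tanh(u/\delta)$ satisfies

$$
\ell\ge(1-\eta)\,a\,\psi^2. \tag{25}
$$

Fix $t$, and solve backward from $t$ the linear equation

$$
\dot v_s=c\,g_{t,s}E(s),\qquad g_{t,s}=E(s)\cdot v_s,\qquad v_t=E(t).
$$

Then $2c\int_0^tg_{t,s}^2\,ds=\kappa(t)-|v_0|^2$. Moving the path $\theta$ in the direction $v$ moves $\theta_0$ in the direction $v_0$, and $W$ in the direction $\sqrt{F_0}\int_0^{\cdot} g_{t,s}\,ds$. With the spikes held fixed, it moves $U_s$ in the direction $-g_{t,s}$.

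Apply Gaussian integration by parts in this direction to the product of $\psi(U_t)$ and the likelihood (2). Differentiation under the integral is permitted because this product and its derivative are bounded by $C^{1+|S|}$, which is integrable against $\Pi$. The result is

$$
\kappa(t)\langle\psi'(U_t)\rangle=-\langle\psi(U_t)\,Y\rangle,
$$

where

$$
Y=\frac{v_0\cdot\theta_0}{\nu}+\sqrt{F_0}\int_0^tg_{t,s}\,dW_s+\int_0^tg_{t,s}\frac{f'(U_s)}{f(U_s)}\big[dS_s-f(U_s)\,ds\big].
$$

The third term is centered conditionally on $\theta_0$ and $W$, so the three terms are orthogonal. Consequently

$$
\langle Y^2\rangle=\frac{\kappa(t)}{\nu}+\int_0^tg_{t,s}^2\,\langle F(U_s)-F_0\rangle\,ds .
$$

Using $2|\psi Y|\le\psi^2/\nu+\nu Y^2$, we find

$$
\frac{\langle\psi(U_t)^2\rangle}{\nu}\ge\kappa(t)\big[2\langle\psi'(U_t)\rangle-1\big]-\nu\int_0^tg_{t,s}^2\,\langle|F(U_s)-F_0|\rangle\,ds. \tag{26}
$$

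To integrate over $t$, fix $s$ and solve $\dot x_r=-c\,[E(r)\cdot x_r]E(r)$ forward from $x_s=E(s)$. The product $x_r\cdot v_r$ is constant, so $g_{t,s}=E(t)\cdot x_t$. The decrease of $|x|^2$ then gives $2c\int_s^\infty g_{t,s}^2\,dt\le\kappa(s)$. Therefore

$$
\int_0^\tau\langle\psi(U_t)^2\rangle\,dt\ge\nu\int_0^\tau\kappa(t)\big[1-\langle\chi(U_t)\rangle\big]\,dt,\qquad
\chi=2(1-\psi')+\frac{|F-F_0|}{2F_0}.
$$

The function $\chi$ is bounded and continuous, and vanishes at zero. By (25), $\chi\le\eta+C_\eta\ell$ for some constant $C_\eta$. Write $\kappa_{\max}=\sup\kappa$. Using (25) again, and $a\nu\bar\kappa=\sigma\sqrt{p\bar\kappa}$, we conclude that every mechanism has

$$
R\ge\frac{(1-\eta)^2\,\sigma\sqrt{p\bar\kappa}}{1+a\,C_\eta\,\nu\,\kappa_{\max}}.
$$

Let $\sigma\to0$ and then $\eta\to0$, and compare with (12).

**Theorem 6.** *Let the gain be positive and continuously differentiable, with $f$ and $f'/f$ bounded and $f'(0)>0$. Then*

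$$
\lim_{\sigma\to0}\frac{R^*(\sigma)}{\sigma\sqrt{p\bar\kappa}}=1,
$$

*and the matched rule with rate $\lambda_*$ is asymptotically minimax.*

In this limit the offset in (8) can be dropped. Without it, the last term in (10) becomes $(\lambda/2)\langle\int_0^{\tau_n}\kappa f(U)\,dt\rangle$. For any $\delta>0$ we have $f\le f(\delta)+\ell/\delta$. Hence, when $\lambda\kappa_{\max}<2\delta$,

$$
R\le\Big(1-\frac{\lambda\kappa_{\max}}{2\delta}\Big)^{-1}\Big[\frac{\lambda f(\delta)\bar\kappa}{2}+\frac{\sigma^2}{2\lambda}\Big].
$$

Taking $\lambda=\lambda_*$, letting $\sigma\to0$ and then $\delta\to0$ gives the same leading error.

## IX. EXAMPLES

Let $N$ presynaptic cells fire once per period, at distinct but otherwise arbitrary times. Take the PSP to be the alpha function of unit area,

$$
\mathcal E(s)=\frac{s}{\tau_E^2}\,e^{-s/\tau_E},\qquad s\ge0 .
$$

Its autocorrelation at lag $x$ is $(1+|x|/\tau_E)e^{-|x|/\tau_E}/(4\tau_E)$. Hence

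$$
\bar\kappa=\frac{Nc_T}{4\tau_ET},\qquad c_T=\sum_{n\in\mathbb Z}\Big(1+\frac{|n|T}{\tau_E}\Big)e^{-|n|T/\tau_E},
$$

and $c_T$ is close to one when $\tau_E\ll T$. Write $\sigma^2=ND$, where $D$ is the mean square drift per synapse per unit time. For exponential gain, Theorem 4 gives

$$
\lambda_*=2\sqrt{\frac{D\tau_ET}{p\,c_T}},\qquad R^*=\frac N2\sqrt{\frac{pD\,c_T}{\tau_ET}} .
$$

The optimal rate depends on neither the number nor the arrangement of the inputs. It also needs little tuning. By (12), a rate that is wrong by a factor of two raises the worst-case error by at most 25 percent.

Now let the window be a depressive alpha function of width $\tau_L$. The stability analysis of [3] permits

$$
3-2\sqrt2<\tau_L/\tau_E<3+2\sqrt2 .
$$

The inputs $E_i$ are linearly independent, since each has a corner only at its own spike time. Between presynaptic spikes, each $E_i$ is a linear polynomial times $e^{-s/\tau_E}$, whereas each $L_i$ is a nonzero linear polynomial times $e^{-s/\tau_L}$. Theorem 5 therefore shows that only $\tau_L=\tau_E$ can be minimax.

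This conclusion does not depend on measuring drift in the Euclidean norm. Suppose we replace $|\theta|^2$ by $\theta\cdot M\theta$, with $M$ positive definite. The substitution $\theta\to M^{1/2}\theta$, $E\to M^{-1/2}E$ reduces the problem to the one already solved, and optimality requires $L=-\lambda M^{-1}E$. Each $L_i$ must then lie in the span of the $E_j$, which again forces $\tau_L=\tau_E$.

## X. SUMMARY

For the matched rule, the costs of weight fluctuations and of lag obey an exact balance law at any gain and learning rate. For exponential gain, time reversal shows that no causal mechanism improves on that law in a particular shot-noise environment. Together these facts give the least worst-case error $\sigma\sqrt{p\bar\kappa}$.

The optimal learning rate satisfies $\lambda_*^2p\bar\kappa=\sigma^2$. The left side is the mean square speed of the weight steps at the resting spike rate, so the weights should move just as fast as the environment does. This gives a precise form to the compromise proposed in [4]. Raman and O'Leary reached a related conclusion for compensatory plasticity in a different model [23].

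With exponential gain, the matched rule is the unique optimal mechanism on a finite horizon with terminal penalty. For periodic, linearly independent inputs, its periodized window is the only one that is optimal in the long run. At the saddle point, the spikes are Poisson and the weight errors are independent Gaussians.

These results assume unbounded weights, a sensory input that the weights can represent, and martingale drift with a known bound on its speed. Exact optimality uses both the exponential gain and the error measure (6). For smooth sigmoid gains we have proved optimality only in the limit of slow drift. Predictable trends and sign constraints on the weights are not treated.
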